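\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{contribution}{Contribution}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\bs}{\beta^\star}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde{O}}

\title{Two Robust Means Suffice:\\ A Short Proof of Robust Recovery for Single-Index Models}
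\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das, Chatterjee and Batra (2026) showed that a Gaussian single-index model with a possibly non-monotonic link can be recovered to error $O(\sigma\sqrt{\eps})$ from $\tO(d)$ samples in near-linear time, when the noise is heavy-tailed and an adversary replaces an $\eps$ fraction of the data. Their proof constructs a convex basin of the squared loss, initializes inside it, and tracks robust gradient descent. We give a shorter proof that does not use the loss. From any unit vector $u$ we build a statistic whose mean is exactly a multiple of the index vector $\bs$, and whose standard deviation in every direction is $O(\sigma+\|u-\bs\|)$. After a spectral start of constant accuracy, two robust estimates of this mean give the result. We use the same two general-purpose subroutines as the original proof, and we drop its basin assumption. The argument also recovers the sign of $\bs$ whenever the link is not even, and needs no fresh samples between rounds.
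\end{abstract}

\section{Introduction}

In a Gaussian single-index model (SIM) one observes pairs $(X,Y)$ with $X\sim\mathcal N(0,\Id)$ and
\begin{equation}\label{eq:sim}
Y=f(X^\top\bs)+\zeta .
\end{equation}
The link $f$ is known, the noise $\zeta$ has variance $\sigma^2$, and the task is to estimate the unit vector $\bs$. Efficient robust mean estimation \cite{DKKLMS} made it possible to study this task when some of the pairs are corrupted. Algorithms were found for linear regression \cite{BDLS,DKS,PSBR}, and later for phase retrieval \cite{BR,DB}.

Das, Chatterjee and Batra \cite{DCB} extended these results to a wide class of links that includes \textsc{GeLU} and \textsc{Swish}. Their argument has three parts. A perturbation bound for the Hessian shows that the population loss is strongly convex on a ball around $\bs$. Robust PCA supplies a starting point. A covariance bound for the gradient and an induction then show that robust gradient descent stays in the ball and converges. The first and third parts take most of the work, and they bring in a basin assumption and two further restrictions on $\eps$.

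\begin{question}
Does robust recovery of a non-monotonic SIM require any analysis of the loss landscape?
\end{question}

\noindent\textbf{Our Contributions:} We show that it does not. We prove the main theorem of \cite{DCB} (Theorem~1.1 there, made quantitative in Theorem~4.1) with gradient descent replaced by two mean estimates.

\begin{theorem}[Robust Recovery, Informal]
Let $f$ satisfy Assumption~\ref{ass:link}, let the noise have a bounded fourth moment, and let $\eps$ be below a threshold that does not depend on $d$. From $n=\tO(d/\eps)$ contaminated samples, one robust PCA and two robust mean estimates recover $\bs$ to error $O(\sigma\sqrt\eps)$ in time $\tO(nd)$, with high probability. If $f$ is even, recovery is up to sign.
\end{theorem}

\subsection{Technical Overview}

Choose a degree $k\ge1$ at which $f$ has a nonzero Hermite coefficient $a$. For each unit vector $u$ there is a vector $S_u(X)$ of degree-$k$ polynomials with $\E[YS_u]=a\,(u^\top\bs)^{k-1}\bs$. So if $u$ has constant correlation with $\bs$, one mean estimate already finds the direction of $\bs$. Its error does not shrink with $\sigma$, because $Y$ varies even when there is no noise. We therefore subtract $f(X^\top u)S_u$, whose mean $au$ is known.

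\begin{contribution}
The statistic $W_u=u+a^{-1}(Y-f(X^\top u))S_u$ has mean $(u^\top\bs)^{k-1}\bs$ and directional standard deviation $O(\sigma+\|u-\bs\|)$ (Theorem~\ref{thm:identity}). These two facts replace both the Hessian analysis and the analysis of gradient descent.
\end{contribution}

Estimating this mean robustly and normalizing turns an error $r$ into an error $O(\sqrt\eps(\sigma+r))$. There is no bias to control. Starting from the trivial bound $r=2$, the errors are
\[
2\ \longrightarrow\ O(\sigma\sqrt\eps+\sqrt\eps)\ \longrightarrow\ O(\sigma\sqrt\eps+\eps).
\]
In the range of $\eps$ allowed in \cite{DCB}, the last expression is $O(\sigma\sqrt\eps)$.

\begin{contribution}
Two rounds suffice, they can use the same data, and the first round corrects the sign of the spectral start (Theorem~\ref{thm:main}).
\end{contribution}

The last two properties settle points that the proof in \cite{DCB} passes over. First, PCA locates $\bs$ only up to sign. That proof treats the two signs symmetrically, which is justified only for even $f$. When $f$ is not even we take $k$ odd, so that the mean of $W_u$ is a positive multiple of $\bs$ for either sign of $u$. Second, an adversary who sees all the data can make an iterate depend on later batches, so splitting the sample does not give independence (see \cite{MZ}). We round the iterates to a finite set and take a union bound.

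\subsubsection{Related Work}

The closest work is \cite{DCB}, which contains the only earlier proof that we know. Our warm start is theirs: it applies robust PCA to $YX$, as proposed for phase retrieval in \cite{BR,DB}. We include its short analysis in full.

The ingredients of the second stage also have precedents. Iterating the gradient of a single Hermite component is a form of tensor power iteration, used for SIMs by Dudeja and Hsu \cite{DH} and by Damian et al.\ \cite{DPLB}. Wang et al.\ \cite{WZDD} combine such gradients with a warm start under adversarial label noise, with clean covariates. For linear regression, Diakonikolas, Kong and Stewart \cite{DKS} describe how repeating the estimator of \cite{BDLS} on residuals removes the signal strength from the error. When $k=1$, our update direction is that of GLM-tron \cite{KKKS}. Lemma~\ref{lem:rotation} is the rotation argument of Maurey and Pisier \cite{Pisier}, and covering the set of possible iterates is a standard device (see, e.g., \cite{YCRB}). What we add is the observation that these ideas, with the parity of $k$ chosen as above, prove the theorem in two rounds.

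\subsection{Organization of the paper}
Section~\ref{sec:prelim} states the model and the two subroutines. Section~\ref{sec:identity} analyzes $W_u$, Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:disc} lists open questions. Appendix~\ref{app:const} concerns the size of the constant in the error bound and is not needed for the main theorem.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. For a scalar random variable $V$ we write $\|V\|_p=(\E|V|^p)^{1/p}$. We set $Z=X^\top\bs\sim\mathcal N(0,1)$, and $\|g\|_p=\|g(Z)\|_p$ for a function $g$. The monic Hermite polynomials are $\He_0=1$, $\He_1=z$, $\He_2=z^2-1$, and so on. They form an orthogonal basis of Gaussian $L^2$, and $\He_k$ has the parity of $k$. They satisfy $\He_k'=k\He_{k-1}$ and Mehler's formula
\begin{equation}\label{eq:mehler}
\E[\He_k(X^\top u)\mid X^\top b]=(u^\top b)^k\,\He_k(X^\top b)\qquad\text{for unit vectors }u,b .
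\end{equation}
The symbol $\tO$ suppresses logarithmic factors, and $\kappa>0$ is a sufficiently small absolute constant.

\medskip\noindent\textbf{Problem Setup.} We use the model of \cite{DCB}.

\begin{definition}[The Model]\label{def:model}
The clean sample consists of $n$ independent copies of $(X,Y)$ from \eqref{eq:sim}, where $\|\bs\|=1$, $\E[\zeta\mid X]=0$, $\E[\zeta^2\mid X]=\sigma^2>0$ and $\E[\zeta^4\mid X]=K_4^4$. The algorithm receives an \emph{$\eps$-corruption} of it: an adversary who sees the whole clean sample replaces at most $\eps n$ of its points.
\end{definition}

The algorithm knows $\eps$, $\sigma$, $K_4$ and a few one-dimensional Gaussian integrals of $f$, as the subroutine calls in \cite{DCB} also require. Arithmetic and evaluations of $f$ have unit cost. If $f$ is even, then $\bs$ and $-\bs$ generate the same data, and we put $\err(\beta)=\min_\pm\|\beta\pm\bs\|$. For every other $f$ we put $\err(\beta)=\|\beta-\bs\|$.

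\begin{assumption}\label{ass:link}
The link $f$ is $C^2$, the norms $\|f\|_8$, $\|f'\|_4$, $\|f''\|_4$ are finite, and
\[
c:=\E\big[f'(Z)^2+f(Z)f''(Z)\big]>0 .
\]
\end{assumption}

Each of these conditions is required by \cite[Theorem~4.1]{DCB}, where $c$ is called the expected squared convexity. We do not assume their basin condition. We write
\[
\nu=\sigma^2+\|f\|_2^2,\qquad \theta=\frac{c}{\nu+c},\qquad
B=\frac{2(\|f\|_8+K_4)}{\sqrt\nu},\qquad C_4=\frac{3(\|f\|_8+K_4)}{\sigma},\qquad
\eps_0=\frac{\kappa\,\theta^2}{B^4}.
\]
Here $C_4$ is the parameter of that name in \cite{DCB}. Note that $2\le B\le C_4$ and $\eps_0\le\kappa$.

\subsection{Tools}

We use two published algorithms, neither of which is specific to SIMs. They are the two used in \cite{DCB}. Below, $C_1$ and $C_2$ are absolute constants.

\begin{lemma}[Robust Mean Estimation \cite{DKP,DKPP}]\label{lem:mean}
Let $\eps$ be below a small absolute constant. Draw $n\ge d\log d/\eps$ independent copies of a random vector $W\in\R^d$ with $\Cov(W)\preceq s^2\Id$. With probability at least $1-e^{-\eps n}$, this sample is \emph{good} in the following sense. Given $\eps,s,\delta$ and any $\eps$-corruption of the sample, the algorithm of \cite{DKPP} runs in time $\tO(nd)$ and, with probability at least $1-\delta$ over its own coins, returns $v$ with $\|v-\E W\|\le C_1s\sqrt\eps$.
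\end{lemma}

The good event is that all but $O(\eps n)$ of the points, divided by $s$, form an $(O(\eps),O(\sqrt\eps))$-stable set. Its probability is given by \cite[Theorem~1.4 and Claim~2.1]{DKP} with failure probability $e^{-\eps n}$. The guarantee for every corruption of a stable set is \cite[Theorem~3.2]{DKPP}.

\begin{lemma}[Robust PCA {\cite[Theorem~4]{JKLPPT}}]\label{lem:pca}
Let $V\in\R^d$ have mean zero and covariance $\Sigma$, and let $\|v^\top V\|_4\le B\|v^\top V\|_2$ for all $v$. Suppose that $\tau=B^2\sqrt\eps$ is below a small absolute constant. There is an algorithm that takes an $\eps$-corruption of $m_0=\Theta\big(B^2\eps^{-3/2}(d\log d+\log(1/\delta))\big)$ independent copies of $V$, runs in time $\tO(m_0d/\tau^2)$, and with probability at least $1-\delta$ returns a unit vector $\hat u$ with $\hat u^\top\Sigma\hat u\ge(1-C_2\tau)\lambda_{\max}(\Sigma)$.
\end{lemma}

\section{An Exact Moment Identity for SIMs}\label{sec:identity}

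Fix $k\ge1$ such that
\[
a:=\E[f(Z)\He_k(Z)]\neq0,\qquad\text{with $k$ odd unless $f$ is even.}
\]
Such a $k$ exists. Indeed, $f$ is not constant because $c>0$, and a continuous function whose odd Hermite coefficients all vanish is even. For a unit vector $u$, put $U=X^\top u$ and
\[
S_u=\He_k(U)\,u+\He_{k-1}(U)\,(X-Uu),\qquad
W_u=u+\frac{Y-f(U)}{a}\,S_u .
\]

\begin{theorem}\label{thm:identity}
Let $A=|a|^{-1}\big(\|\He_k\|_4+2\|\He_{k-1}\|_4\big)\max\{1,3\|f'\|_4\}$. For every unit vector $u$,
\[
\E W_u=(u^\top\bs)^{k-1}\bs,\qquad \Cov(W_u)\preceq A^2\big(\sigma+\|u-\bs\|\big)^2\,\Id .
\]
\end{theorem}

The covariance bound uses one inequality.

\begin{lemma}\label{lem:rotation}
For $g\in C^1$ and unit vectors $u,b$, we have $\|g(X^\top u)-g(X^\top b)\|_4\le3\|g'\|_4\|u-b\|$.
\end{lemma}

\begin{proof}
Let $b_t$ move at unit speed along a shortest arc of the sphere from $b$ to $u$. The arc has length at most $\frac\pi2\|u-b\|$, and the difference equals $\int g'(X^\top b_t)\,X^\top\dot b_t\,dt$. Since $b_t\perp\dot b_t$, the variables $X^\top b_t$ and $X^\top\dot b_t$ are independent standard normals. So the integrand has $L^4$ norm $3^{1/4}\|g'\|_4$. Apply Minkowski's inequality and $3^{1/4}\pi/2<3$.
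\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
\textbf{Mean.} The function $H(x;w)=\|w\|^k\He_k(x^\top w/\|w\|)$ is a polynomial in $(x,w)$, and $\nabla_wH(X;w)=kS_u$ at $w=u$. By \eqref{eq:mehler}, $\E[f(X^\top b)H(X;w)]=a\,(w^\top b)^k$ for every unit vector $b$. Both sides are polynomials in $w$. Taking gradients at $w=u$ gives
\[
\E[f(X^\top b)\,S_u]=a\,(u^\top b)^{k-1}\,b .
\]
Use this with $b=\bs$ and with $b=u$. Since $\E[\zeta S_u]=0$, we get $\E W_u=u+(u^\top\bs)^{k-1}\bs-u$.

\textbf{Covariance.} Let $v$ be a unit vector and let $\Delta=f(Z)-f(U)$. Conditioning on $X$ and applying Cauchy--Schwarz,
\[
a^2\operatorname{Var}(v^\top W_u)\le\E\big[(\sigma^2+\Delta^2)(v^\top S_u)^2\big]\le\big(\sigma+\|\Delta\|_4\big)^2\,\|v^\top S_u\|_4^2 .
\]
Lemma~\ref{lem:rotation} gives $\|\Delta\|_4\le3\|f'\|_4\|u-\bs\|$. The variable $v^\top(X-Uu)$ is a centered Gaussian of variance at most $1$ and is independent of $U$. Hence $\|v^\top S_u\|_4\le\|\He_k\|_4+2\|\He_{k-1}\|_4$.
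\end{proof}

\section{Linear-Time Robust Recovery in Two Rounds}\label{sec:main}

\begin{theorem}[Linear-Time Robust Recovery]\label{thm:main}
Consider Definition~\ref{def:model} under Assumption~\ref{ass:link}, with $0<\eps\le\eps_0$. Algorithm~\ref{alg:main} uses $n=\tO(B^8\theta^{-3}d+d/\eps)$ samples and $\tO(B^8\theta^{-5}d^2+d^2/\eps)$ time. With probability at least $1-5\delta$ it returns a unit vector $\hat\beta$ with
\[
\err(\hat\beta)\le C_f\,(\sigma\sqrt\eps+\eps),
\]
where $C_f$ depends only on $f$. If also $\eps\le C_4^{-4}$, then $\err(\hat\beta)\le C_f(1+\|f\|_8^{-1})\,\sigma\sqrt\eps$.
\end{theorem}

\begin{remark}[Comparison with {\cite[Theorem~4.1]{DCB}}]
That theorem assumes a basin of radius $R$, a bound $K_4\le K$, and
\begin{equation}\label{eq:range}
\eps\le\kappa\min\left\{\frac1{C_4^4},\ \frac{\theta^2\min\{R^4,1\}}{C_4^4},\ \frac{\gamma^2}{\phi_1},\ \frac{\gamma^2R^2}{\sigma^2\phi_2}\right\},
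\end{equation}
where $R,\gamma,\phi_1,\phi_2$ are link parameters recalled in Appendix~\ref{app:const}. It asserts error $O(\sigma\sqrt\eps)$, with a constant depending on the link. It uses $\tO(m+d/\eps)$ samples and $\tO(md/C_4^4+d^2/\eps)$ time, where $m=\tilde\Theta(C_4^2\eps^{-3/2}d)$.

Since $B\le C_4$, the first two entries of \eqref{eq:range} imply both of our conditions on $\eps$, and they give $B^8\theta^{-3}d=O(m)$. Since $\sigma\le K_4\le K$, both $B$ and $1/\theta$ are bounded in terms of $f$ and $K$, so our time is $\tO(d^2/\eps)$. If these parameters are kept explicit, our first time term is $\tO(md/(C_4^4\eps))$. This is what Lemma~\ref{lem:pca} charges for the PCA call in \cite{DCB}, whose stated bound omits the factor $1/\eps$.
\end{remark}

\textbf{Rounding.} For $v\ne0$, obtain $[v]$ by normalizing $v$, rounding each coordinate to the nearest multiple of $\eps/\sqrt d$, and normalizing again. Put $[0]=[e_1]$. The possible values form a fixed set $\mathcal G$ of at most $(5d/\eps)^d$ unit vectors. Normalizing a vector at most doubles its distance from a given unit vector. Hence
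\begin{equation}\label{eq:round}
\|[v]-b\|\le 2\|v/\lambda-b\|+\eps\qquad\text{for all unit vectors $b$ and all $\lambda>0$.}
\end{equation}

\textbf{Parameters.} Let $L=\max\{1,2^kC_1A\}$, and define
\[
r_0=2,\qquad r_{t+1}=L\sqrt\eps\,(\sigma+r_t)+\eps,\qquad s_t=A(\sigma+r_t).
\]
Let $m_0$ be the sample size in Lemma~\ref{lem:pca} at corruption level $2\eps_0$. Take
\[
n=m_0+\big\lceil\eps^{-1}\big(d\log(5d/\eps)+\log(2/\delta)\big)\big\rceil .
\]

\begin{algorithm}[h]
\caption{Two-Round Robust Recovery}\label{alg:main}
\begin{algorithmic}[1]
\STATE Choose $m_0$ of the $n$ samples at random, and choose independent uniform signs $\xi_i$. Run robust PCA at corruption level $2\eps_0$ on the vectors $\xi_iy_ix_i$ to get $\hat u$. Set $u_0=[\hat u]$.
\STATE For $t=0,1$: run robust mean estimation with $s=s_t$ on the $n$ vectors $W_{u_t}(x_i,y_i)$ to get $v_t$, and set $u_{t+1}=[v_t]$.
\STATE Output $\hat\beta=u_2$.
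\end{algorithmic}
\end{algorithm}

\subsection{A Warm Start of Constant Accuracy}

Theorem~\ref{thm:main} uses the next lemma only with $\eps'=\eps_0$.

\begin{lemma}\label{lem:warm}
Let $\eps\le\eps'\le\eps_0$, and run Step~1 with $\eps'$ in place of $\eps_0$, including in the choice of $m_0$. With probability at least $1-2\delta$, we have $\min_\pm\|\hat u\pm\bs\|\le\frac1{16}(\eps'/\eps_0)^{1/4}$.
\end{lemma}

\begin{proof}
The vector $V=\xi YX$ has mean zero. We have $\E[Y^2\mid X]=f(Z)^2+\sigma^2$, and $X-Z\bs$ is independent of $Z$. So the covariance of $V$ is
\[
\Sigma=\nu\Id+\E[f(Z)^2(Z^2-1)]\,\bs{\bs}^\top=\nu\Id+2c\,\bs{\bs}^\top,
\]
where we integrated by parts twice and used $\E[(f^2)''(Z)]=2c$. For a unit vector $v$,
\[
\|v^\top V\|_4\le\|f\|_8\|Z\|_8+K_4\|Z\|_4\le B\sqrt\nu\le B\|v^\top V\|_2 .
\]
By Chernoff's bound, the random subset contains at most $2\eps'm_0$ corrupted points, except with probability $e^{-\eps'm_0/3}\le\delta$. Thus Lemma~\ref{lem:pca} applies with $\tau=\theta\sqrt{2\kappa\eps'/\eps_0}$. Writing $\rho=\hat u^\top\bs$, it gives $\nu+2c\rho^2\ge(1-C_2\tau)(\nu+2c)$. Therefore
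\[
\min_\pm\|\hat u\pm\bs\|^2\le2(1-\rho^2)\le2C_2\tau/\theta=2C_2\sqrt{2\kappa\eps'/\eps_0},
\]
which proves the claim for small $\kappa$.
\end{proof}

\subsection{Two Robust Mean Estimates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The good event.} Consider all pairs $(u,t)\in\mathcal G\times\{0,1\}$ with $\Cov(W_u)\preceq s_t^2\Id$. This family does not depend on the data. By Lemma~\ref{lem:mean}, the clean sample of $W_u$ is good for every such pair, except with probability $2|\mathcal G|e^{-\eps n}\le\delta$. A corruption of the data induces a corruption of each of these samples. So however $u_t$ depends on the data, Theorem~\ref{thm:identity} and Lemma~\ref{lem:mean} show that $\|u_t-\bs\|\le r_t$ implies
\[
\big\|v_t-(u_t^\top\bs)^{k-1}\bs\big\|\le C_1s_t\sqrt\eps,
\]
except with probability $\delta$ in each round. Assume that none of these failures occurs and that the conclusion of Lemma~\ref{lem:warm} holds. This has probability at least $1-5\delta$. Taking $\lambda=(u_t^\top\bs)^{k-1}$ in \eqref{eq:round}, we obtain for $t=0,1$:
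\begin{equation}\label{eq:step}
\|u_t-\bs\|\le r_t\quad\text{and}\quad(u_t^\top\bs)^{k-1}\ge2^{1-k}\qquad\Longrightarrow\qquad\|u_{t+1}-\bs\|\le r_{t+1}.
\end{equation}

\textbf{First round.} Trivially $\|u_0-\bs\|\le r_0$. Also $u_0$ is within $\frac1{16}+\eps\le1$ of $\bs$ or $-\bs$, so $|u_0^\top\bs|\ge\frac12$. If $f$ is not even, then $k-1$ is even. If $f$ is even, we may assume $u_0^\top\bs\ge\frac12$, since replacing $\bs$ by $-\bs$ changes neither the data nor the events above. In both cases \eqref{eq:step} applies and gives
\[
\|u_1-\bs\|\le r_1\le L\sigma\sqrt\eps+3L\sqrt\eps .
\]

\textbf{Second round.} If $r_1\le1$, then $u_1^\top\bs\ge\frac12$, and \eqref{eq:step} gives
\[
\|u_2-\bs\|\le L\sqrt\eps\,(\sigma+r_1)+\eps\le4L^2(\sigma\sqrt\eps+\eps).
\]
If $r_1>1$, then $2L\sigma\sqrt\eps>1$ or $36L^2\eps>1$, so $\|u_2-\bs\|\le2\le72L^2(\sigma\sqrt\eps+\eps)$. This proves the error bound with $C_f=72L^2$. If $\eps\le C_4^{-4}$, then $\sqrt\eps\le\eps^{1/4}\le\sigma/\|f\|_8$, which gives the last claim.

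\textbf{Cost.} We have $m_0=\tO(B^8\theta^{-3}d)$, and Step~1 takes time $\tO(m_0d/\theta^2)$. Each vector $W_u(x_i,y_i)$ is computed in time $O(d)$, so Step~2 takes time $\tO(nd)$.
\end{proof}

\subsection{Applications}

For five of the six links treated in \cite{DCB}, the warm start can be dropped as well.

\begin{corollary}
Theorem~\ref{thm:main} applies to phase retrieval, $f(z)=z^2$. For the Logistic, Tanh, Probit, \textsc{GeLU} and \textsc{Swish} links, let $\eps$ be below a small absolute constant. Then Step~2 alone, started from any $u_0\in\mathcal G$, achieves $\|\hat\beta-\bs\|=O(\sigma\sqrt\eps+\eps)$ with high probability, using $n=\tO(d/\eps)$ samples and $\tO(nd)$ time. The error is $O(\sigma\sqrt\eps)$ when $\eps=O(\sigma^2)$.
\end{corollary}

\begin{proof}
For $f(z)=z^2$ we have $c=6$. The other five links have bounded derivatives and satisfy $\E[Zf(Z)]>0$: the first three are strictly increasing, and the last two have odd part $z/2$. So we may take $k=1$. Theorem~\ref{thm:identity} then gives $\E W_u=\bs$ for every $u$, and the second hypothesis of \eqref{eq:step} always holds. That hypothesis was the only use of Step~1.
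\end{proof}

\section{Discussion and Future Work}\label{sec:disc}

The convex basin theorem of \cite{DCB} is a statement about the squared loss that has its own interest. We have not reproved it, since recovery does not need it. Two questions remain.

\textbf{Better Error Rates.} The rate $\sigma\sqrt\eps$ comes from using only a covariance bound on $W_u$. It would be interesting to know whether higher moments of the noise give a better rate in near-linear time.

\textbf{Other Warm Starts.} Apart from excluding constant links, the condition $c>0$ is used only in Lemma~\ref{lem:warm}. Any robust procedure that achieves $|\hat u^\top\bs|\ge\frac34$ can replace Step~1. Finding such procedures for other links would extend the theorem to them.

\appendix

\section{The Constant in the Error Bound}\label{app:const}

The main theorem of \cite{DCB} leaves its constant unspecified. Their analysis of gradient descent (Theorem~4.3 there) gives the explicit error $O(\sigma\sqrt{\phi_2\eps}/\gamma)$ when the start has the correct sign. Our constant $C_f$ depends on $k$ and $a$, and it is large when $f$ is nearly even. We show here that some such growth is unavoidable, and that the explicit bound follows from our method once the sign is given.

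We recall their parameters. Let $\mu=\min\{\E f'(Z)^2,\E Z^2f'(Z)^2\}$ and $\gamma=\mu/2$. With suprema over $\|\beta-\bs\|\le R$, let
\[
M_j=\sup\|f^{(j)}(X^\top\beta)\|_4,\qquad \phi_1=\sup\|f'(X^\top\beta)\|_{16}^4,\qquad \phi_2=M_1^2 .
\]
Their basin condition is that $\mu>0$ and $6\sqrt{15}\,RM_1M_2\le\mu$.

\begin{remark}[The cost of the sign]
Take $f(z)=z^2+\eps z/2$ and independent noise $\zeta\sim\mathcal N(0,1)$. The laws of $(X,Y)$ under $\bs$ and $-\bs$ have total variation distance at most $\E|f(Z)-f(-Z)|/\sqrt{2\pi}=\eps/\pi$. By coupling, the adversary can turn a sample from one law into a sample from the other, except with probability $e^{-\Omega(\eps n)}$. So for one of the two signs, any estimator has error at least $1$ with probability at least $\frac12-e^{-\Omega(\eps n)}$. As $\eps\to0$, the radius $R$ can be held fixed, and $c,\gamma,\phi_1,\phi_2,C_4$ converge to their values for $z^2$. Hence no algorithm achieves $\|\hat\beta-\bs\|=O(\sigma\sqrt{\phi_2\eps}/\gamma)$ with an absolute constant for all links that are not even.
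\end{remark}

\begin{proposition}
Assume in addition the basin condition and \eqref{eq:range}. Put $J=\|f'\|_2^2$ and $\eta=\sigma\sqrt{\eps/J}$, so that $\eta\le\sigma\sqrt{\phi_2\eps}/\gamma$. Let $\hat u$ be given by Lemma~\ref{lem:warm} with $\eps'=\eps_0\min\{R^4,1\}$. Start from whichever of $\pm\hat u$ is closer to $\bs$. Then $O(\log(2+1/\eta))$ robust mean estimates, on the same $n=\tO(m+d/\eps)$ samples, give error $O(\eta)$ with high probability. The implied constant in the error is absolute.
\end{proposition}

\begin{proof}
The bound on $\eta$ holds because $2\gamma\le J\le\phi_2$. The last entry of \eqref{eq:range} then gives $\eta\le\sqrt\kappa R$. We may also assume $\eta\le\sqrt\kappa$, since otherwise every unit vector has error $O(\eta)$. Round with $\eta$ in place of $\eps$. The rounded start is within $r_0=\min\{R,1\}/8$ of $\bs$. In each round, use the statistic
\[
W'_u=u+J^{-1}(Y-f(U))\,f'(U)\,(X-Uu).
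\]

Suppose $\|u-\bs\|\le r\le r_0$, and let $\rho=u^\top\bs$. Gaussian integration by parts, conditionally on $U$, gives $\E W'_u=u+q(\bs-\rho u)$ with $q=\E[f'(Z)f'(U)]/J$. The basin condition and $M_1^2\ge J\ge\mu$ give $R^2M_2^2\le J/540$. By Lemma~\ref{lem:rotation},
\[
0\le1-q=\frac{\|f'(Z)-f'(U)\|_2^2}{2J}\le\frac1{120},\qquad\text{so}\qquad
\|\E W'_u-\bs\|\le(1-\rho)+\frac r{120}\le\frac r8 .
\]
The covariance computation in Theorem~\ref{thm:identity} gives $\Cov(W'_u)\preceq s^2\Id$ with $s=\sigma/\sqrt J+4\sqrt{\phi_1}\,r/J$, if we bound the noise term using $\E[f'(U)^2(v^\top(X-Uu))^2]\le J$. By the third entry of \eqref{eq:range}, $C_1s\sqrt\eps\le C_1\eta+r/8$.

Take the union bound over the grid and the rounds as before. By \eqref{eq:round}, each round replaces the bound $r$ by $r/2+(2C_1+1)\eta$, which is again at most $r_0$ for small $\kappa$. After $\lceil\log_2(1/\eta)\rceil$ rounds the error is at most $(4C_1+3)\eta$.
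\end{proof}

For even $f$, either sign can be used. For other links, the output of Algorithm~\ref{alg:main} identifies the correct sign whenever its error is at most $1$. In every case, running both signs gives two candidates, one of which has error $O(\eta)$.

\end{document}
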